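\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\logit}{logit}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}
\newcommand{\tr}{^{\mathsf T}}

\title{Calendar-time drift and the detection boundary for population size:\\
why only two exponents are generic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

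\begin{abstract}
In the Jelinski--Moranda model, a population of $N$ units is depleted by observed failures. Berchenko showed that order $N^{2/3}$ failures are needed to tell it from an inexhaustible source. Unknown polynomial trends in log effort, indexed by failure number, raise this to $N^{4/5}$, $N^{6/7}$, and so on. We ask which exponents are possible when effort is a function of calendar time.

The sequence then stops after two terms. For every smooth regular family of effort curves, of any finite dimension, the boundary at almost every parameter value is $N^{2/3}$ or $N^{4/5}$. We give the sharp constants and one test that attains the Gaussian power envelope in both cases. For a connected analytic family, the generic exponent is $4/5$ exactly when the family is locally closed under proportional-odds transformations.

With heterogeneous rates, the two exponents are read from two terms in an expansion derived from the Laplace transform. We find all rate distributions that a parametric effort model can conceal on a set of positive measure; the exponential is the only one with finite variance. Finally, a gap persists without any smoothness or bound on dimension. A closed class of effort curves that is invariant under proportional odds either contains a curve with boundary $N^{4/5}$ or conceals Jelinski--Moranda depletion completely.
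\end{abstract}

\section{Introduction}

When a departure from a null model is weak, each added nuisance parameter may absorb one more term of its expansion and slow its detection further. It is natural to expect that enough parameters can make detection arbitrarily slow. This paper describes a problem in which that expectation fails. One term can be absorbed throughout a parametric model, but two cannot, however many parameters are fitted.

In the Jelinski--Moranda (JM) model \cite{jm}, $N$ faults cause failures at a common unknown rate and are removed as they are found. Berchenko \cite{berchenko} determined how many failures $m$ are needed to distinguish this experiment from its limit $N=\infty$. With constant testing effort the answer is $m\asymp N^{2/3}$. If the rate after $j$ failures is
\[
 \exp\{P(j/m)\}\,(1-j/N),
\]
where $P$ is an unknown polynomial of degree less than $q$, the answer is $N^{2q/(2q+1)}$. Thus each of the exponents $2/3,\ 4/5,\ 6/7,\ldots$ holds throughout some nuisance model.

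In that formulation effort depends on the failure number. The effort curves of software reliability are usually functions of calendar time \cite{yamada,huang}, so that the rate at time $t$, after $j$ failures, is proportional to
\[
 f_\gamma(t)\,(1-j/N)
\]
with $\gamma$ unknown. Which detection exponents can arise as $\{f_\gamma\}$ ranges over all parametric models?

We show that, outside a null set of parameter values, only $2/3$ and $4/5$ arise. The number of parameters does not decide between them. If log effort is an unknown polynomial in $t$ of any fixed degree, the boundary is $N^{2/3}$ at every nonconstant effort curve. This includes bell-shaped curves of Gaussian form. For the two-parameter bell-shaped curves of logistic form, the boundary is $N^{4/5}$ everywhere.

The reason is that depletion up to time $t$ is determined by the effort spent up to time $t$. The signal therefore moves with the nuisance parameter, and its successive terms are vector fields on the space of effort curves. A model that absorbs two of these fields must also absorb their Lie brackets, and the first two fields generate an infinite-dimensional algebra.

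The closest work is \cite{berchenko}, whose criterion concerns a fixed departure and a fixed linear space of nuisance trends. Neither is fixed here. That a finite population can be mimicked by a suitable nonhomogeneous Poisson process is classical \cite{goel,miller}. Slow rates caused by singular information are treated in general in \cite{rotnitzky}. The nearest analogue of our conclusion is due to Hallin and Ley \cite{hallinley}, who showed by a different argument that skew-symmetric families admit only three singular rates.

Several of our tools are borrowed. Proportional-odds extensions and their stability are due to Marshall and Olkin \cite{mo}, and the Harris-type versions used below appear in \cite{satheesh}. Valero and Ginebra \cite{vg1,vg2} relate the stability of such extensions to closure of generating functions under composition. The bracket identity we use underlies Lie's classification of transformation groups of the line \cite{olver}. Brackets have served to decide the existence of finite-dimensional filters \cite{hms} and of finite-dimensional interest-rate models \cite{bjork}, and tangency sets of non-involutive distributions are known to be small \cite{balogh}. To our knowledge, the resulting classification of detection boundaries is new.

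There are three main results. Theorem~\ref{thm:main} gives the two generic exponents, with sharp constants and an optimal test, for homogeneous and heterogeneous populations. Theorem~\ref{thm:conceal} identifies the populations that a parametric model can conceal entirely. Theorem~\ref{thm:gap} establishes a gap above $N^{4/5}$ for nonparametric classes.

Section~\ref{sec:motivation} explains the mechanism for JM. Sections~\ref{sec:smooth} and~\ref{sec:arbitrary} treat smooth families and arbitrary classes. Section~\ref{sec:examples} works out examples and shows that the exceptional null set cannot be omitted. The longer proofs are in the appendices.

\section{A motivating calculation: JM with calendar-time effort}
\label{sec:motivation}

\subsection{The experiment}
\label{sec:experiment}

Failures are observed during $[0,1]$. A \emph{drift} is a continuous distribution function $F$ on this interval, with $F(0)=0$ and $F(1)=1$. It records the share of effort spent by time $t$. The $N$ units fail independently with cumulative hazard $pF(t)$, where $p>0$ is unknown. Put
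\[
 G(x)=1-e^{-x},\qquad m=NG(p),\qquad G_p(u)=\frac{G(pu)}{G(p)}.
\]
The number $n$ of observed failures is binomial with mean $m$. Given $n$, the failure times $T_1,\ldots,T_n$, taken in random order, are iid with distribution function $G_p\circ F$. Denote this law by $P_{N,m,F}$. The limiting model $Q_{m,F}$ is the Poisson process with mean function $mF$. All limits are taken with
\[
 m\to\infty,\qquad m/N\to0,\qquad\text{so that } p\sim m/N.
\]

\begin{definition}[Detection boundary]
Let $\M$ be a class of drifts. The \emph{boundary at $F\in\M$ is $N^b$} if both of the following hold.
\begin{enumerate}
\item When $m/N^b\to0$, there are $F_m\in\M$ with $\|P_{N,m,F}-Q_{m,F_m}\|_{\rm TV}\to0$.
\item When $m/N^b\to\infty$, there are tests whose power under $P_{N,m,F}$ tends to one and whose size over $\{Q_{m,\widetilde F}:\widetilde F\in\M\}$ tends to zero.
\end{enumerate}
\end{definition}

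Two elementary facts will be used repeatedly. The binomial count is within $m/N$ of a Poisson count in total variation \cite{barbour}. Hence, if $G_p\circ F$ has density $1+w$ with respect to $\widetilde F$, Pinsker's inequality gives
\begin{equation}
 \|P_{N,m,F}-Q_{m,\widetilde F}\|_{\rm TV}
 \le \frac mN+\Bigl(m\int w^2\,d\widetilde F\Bigr)^{1/2}.
\label{eq:merge}
\end{equation}
Next, let $\widehat F$ be the empirical distribution function of the failure times, and let $\dist$ denote distance in the supremum norm. For an iid sample from any $F_*$, one has $\Pp(\sqrt n\|\widehat F-F_*\|_\infty>x)\le2e^{-2x^2}$ \cite{massart}. So if
\begin{equation}
 \liminf_{p\downarrow0}p^{-q}\dist(G_p\circ F,\M)>0
\label{eq:separate}
\end{equation}
and $mp^{2q}\to\infty$, the test that rejects when $\sqrt n\dist(\widehat F,\M)>(mp^{2q})^{1/4}$ has both errors tending to zero.

\subsection{Where the sequence of exponents stops}

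Write $V_a(u)=u-u^{1+a}$. To first order,
\begin{equation}
 G_p(u)=u+\frac p2V_1(u)+O(p^2).
\label{eq:first}
\end{equation}
Unless the effort model can move $F$ in the direction $V_1\circ F$, the signal has size $p$. The balance $mp^2\asymp1$ then gives $N^{2/3}$.

Suppose that the model can make this move at each of its members. It then follows the flow of $V_1$, which is the proportional-odds group
\begin{equation}
 K_\tau(u)=\frac{e^\tau u}{1+(e^\tau-1)u},
 \qquad \logit K_\tau(u)=\logit u+\tau.
\label{eq:odds}
\end{equation}
With $e^{\tau_p}=1+p/2$, a second expansion gives
\begin{equation}
 G_p(u)=K_{\tau_p}(u)+\frac{p^2}{12}V_2(u)+O(p^3).
\label{eq:second}
\end{equation}
The signal now has size $p^2$, and $mp^4\asymp1$ gives $N^{4/5}$.

To go further, the model would have to absorb $V_2$ as well. Define $[v,w]=vw'-wv'$. Direct calculation shows that
\begin{equation}
 [V_a,V_b]=(a-b)V_{a+b}-aV_a+bV_b.
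\label{eq:bracket}
\end{equation}
A model that is everywhere tangent to $V_1$ and $V_2$ is therefore tangent to $V_3,V_4,\ldots$, and cannot have finite dimension.

\section{Generic contact: smooth drift families}
\label{sec:smooth}

\subsection{Model and smoothness assumptions}

Now let unit $i$ have cumulative hazard $pW_iF(t)$, where the $W_i>0$ are iid with a known distribution of mean one. Section~\ref{sec:experiment} remains valid with
\[
 G(x)=1-\Ee e^{-xW}.
\]
Put $H=G/G'$. This function is analytic on $(0,\infty)$ and satisfies $H(x)\sim x$ at zero. Strict concavity of $G$ gives $H(x)>x$.

Let $\B$ be the Banach algebra of absolutely continuous functions on $[0,1]$, with norm $\|g\|_\infty+\int|g'|$. The effort model is $\{F_\gamma:\gamma\in\Theta\}$, where $\Theta\subset\R^d$ is open. The case $d=0$ means that the shape of the effort curve is known. We use three assumptions.
\begin{enumerate}
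\item[(S1)] $F_\gamma$ has a density $f_\gamma$ that is positive on $[0,1]$, and $\gamma\mapsto f_\gamma$ is a $C^\infty$ map into $\B$.
\item[(S2)] This map is injective, and the components of $\dot\ell_\gamma=\nabla_\gamma\log f_\gamma$ are linearly independent for each $\gamma$.
\item[(S3)] For some real $0<r<s$ and nonzero $c_r,c_s$,
\[
 H(x)=x\{1+c_rx^r+c_sx^s+o(x^s)\},\qquad x\downarrow0.
\]
\end{enumerate}
Positivity and joint smoothness in $(\gamma,t)$ imply (S1). Put $\kappa_q=(1+1/q)c_q$ for $q\in\{r,s\}$. For JM we have $H(x)=e^x-1$, so
\[
 r=1,\qquad s=2,\qquad \kappa_1=1,\qquad \kappa_2=1/4.
\]

Let $\mathcal T_\gamma$ be the span of the constants and the components of $\dot\ell_\gamma$. For $q>0$, project $F_\gamma^q$ onto this space in $L^2(F_\gamma)$:
\begin{equation}
 F_\gamma^q=\frac1{1+q}+\xi_q(\gamma)\tr\dot\ell_\gamma+R_{q,\gamma},
 \qquad R_{q,\gamma}\perp\mathcal T_\gamma,
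 \qquad \J_q(\gamma)=\int R_{q,\gamma}^2\,dF_\gamma.
\label{eq:residual}
\end{equation}
We have $F_\gamma(t)^q=t^q\{\int_0^1f_\gamma(ut)\,du\}^q$. The averaging operator in braces is bounded on $\B$, and taking a power is an analytic operation on positive elements of $\B$. Hence $\xi_q$ and $\gamma\mapsto R_{q,\gamma}\in\B$ are $C^\infty$. They are real-analytic if $\gamma\mapsto f_\gamma$ is.

\subsection{Two powers cannot be absorbed together}

\begin{definition}
A subset of $\Theta$ is \emph{thin} if it is covered by countably many smooth hypersurfaces (for $d=0$, if it is empty). A smooth function $v:(0,1]\to\mathbb C$ is \emph{absorbed at $\gamma$} if $v\circ F_\gamma$ is a linear combination of $\partial_1F_\gamma,\ldots,\partial_dF_\gamma$, where $\partial_i=\partial/\partial\gamma_i$.
\end{definition}

Thin sets have Lebesgue measure zero. Differentiation in $t$ shows that, for real $q>0$, the function $V_q$ is absorbed at $\gamma$ exactly when $\J_q(\gamma)=0$.

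\begin{lemma}
\label{lem:flat}
Let $g$ be a real $C^\infty$ function on an open subset of $\Theta$. The points at which $g$ vanishes but some partial derivative of some order does not form a thin set.
\end{lemma}

\begin{proof}
At such a point take a nonzero derivative $\partial_i\partial^\nu g$ of least order. The point lies on the hypersurface $\{\partial^\nu g=0,\ \nabla\partial^\nu g\ne0\}$. There are countably many multi-indices $\nu$.
\end{proof}

\begin{proposition}[Bracket obstruction]
\label{prop:bracket}
Assume (S1)--(S2).
\begin{enumerate}
\item For given $v,w$, the set of $\gamma$ at which $v$ and $w$ are absorbed but $[v,w]$ is not is thin.
\item If $a\ne b$ are complex numbers with positive real parts, the set of $\gamma$ at which both $V_a$ and $V_b$ are absorbed is thin.
\end{enumerate}
\end{proposition}

\begin{proof}
By (S2), $\Theta$ is covered by countably many open sets, on each of which the matrix $\{\partial_iF_\gamma(t_j)\}$ is invertible for some fixed $t_1,\ldots,t_d\in(0,1)$. On one such set, define first-order operators $A=\sum a_i(\gamma)\partial_i$ and $B=\sum b_i(\gamma)\partial_i$ by requiring that
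\[
 e_v(\gamma,t)=v\{F_\gamma(t)\}-AF_\gamma(t),\qquad
 e_w(\gamma,t)=w\{F_\gamma(t)\}-BF_\gamma(t)
\]
vanish at $t_1,\ldots,t_d$. Their coefficients are smooth. Both $v$ and $w$ are absorbed at $\gamma$ exactly when $e_v$ and $e_w$ vanish there for all $t\in(0,1]$.

Apply Lemma~\ref{lem:flat} to the real and imaginary parts of $e_v$ and $e_w$ at each rational $t$. Outside a thin set, absorption of $v$ and $w$ then forces $\nabla_\gamma e_v=\nabla_\gamma e_w=0$, for all $t$ by continuity. At such a point
\[
 ABF_\gamma=(w'v)\circ F_\gamma,\qquad BAF_\gamma=(v'w)\circ F_\gamma.
\]
Since $AB-BA$ is a first-order operator, $[v,w]$ is absorbed.

For the second claim, assume $\operatorname{Re}b\ge\operatorname{Re}a$, so that $b+ja\ne a$ for all integers $j\ge0$. Remove the thin sets that the first claim assigns to the pairs $(V_a,V_{b+ja})$. If $V_a$ and $V_b$ were absorbed at a remaining point, then by \eqref{eq:bracket} and induction every $V_{b+ja}$ would be absorbed there. These functions are linearly independent, whereas the absorbed functions form a space of dimension at most $d$.
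\end{proof}

\subsection{Main theorem}

Define the exceptional set
\[
 E=\bigl\{\gamma:\J_r(\gamma)=\J_s(\gamma)=0\bigr\}\ \cup\
 \bigl\{\gamma:\J_r(\gamma)=0,\ \partial_\gamma^\nu R_{r,\gamma}\ne0\text{ for some }\nu\bigr\}.
\]
For $\gamma\notin E$, let $q=r$ if $\J_r(\gamma)>0$ and $q=s$ otherwise. Then $\J_q(\gamma)>0$, and we put
\begin{equation}
 h_m=|\kappa_q|\,\J_q(\gamma)^{1/2}\,\frac{m^{q+1/2}}{N^q}.
\label{eq:h}
\end{equation}

The following test uses none of $N$, $m$, $\gamma$ and $q$. Fix a compact set $C\subset\Theta$ and a level $\alpha\in(0,1/2)$. Let $\widehat\gamma$ be a measurable minimizer of $\|\widehat F-F_\gamma\|_\infty$ over $C$. With $\lambda=\log n$, set
\[
 \psi_\gamma=-\lambda\kappa_rR_{r,\gamma}-\kappa_sR_{s,\gamma},\qquad
 \phi_\gamma=\frac{\psi_\gamma}{\|\psi_\gamma\|_{L^2(F_\gamma)}+\lambda^{-1}},\qquad
 \widehat\Delta=\frac1{\sqrt n}\sum_{i=1}^n\phi_{\widehat\gamma}(T_i).
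\]
Reject the limiting model if $n\ge3$ and
\begin{equation}
 \widehat\Delta>z_{1-\alpha}
 \qquad\text{or}\qquad
 \sqrt n\,\|\widehat F-F_{\widehat\gamma}\|_\infty>\log n.
\label{eq:test}
\end{equation}
Here $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$ is the standard normal quantile.

\begin{theorem}[Two generic exponents]
\label{thm:main}
Under (S1)--(S3), the set $E$ is thin. For each $\gamma\notin E$ in the interior of $C$, there are $\gamma_p\to\gamma$ such that the following hold.
\begin{enumerate}
\item If $h_m\to0$, then $\|P_{N,m,F_\gamma}-Q_{m,F_{\gamma_p}}\|_{\rm TV}\to0$.
\item If $h_m\to h\in(0,\infty)$, the log-likelihood ratio of the first law to the second converges, under the second, to $\mathcal N(-h^2/2,h^2)$. No test with asymptotic level $\alpha$ uniformly over $C$ has limiting power above $\Phi(h-z_{1-\alpha})$.
\item The test \eqref{eq:test} has asymptotic level $\alpha$ uniformly over $C$. Its power under $P_{N,m,F_\gamma}$ is $\Phi(h_m-z_{1-\alpha})+o(1)$, whether or not $h_m$ is bounded.
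\end{enumerate}
Relative to $\{F_{\gamma'}:\gamma'\in C\}$, the boundary at $F_\gamma$ is $N^{2q/(2q+1)}$ with $q\in\{r,s\}$. For JM it is $N^{2/3}$ or $N^{4/5}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. To say which exponent occurs, extend \eqref{eq:odds} to general $r$ by
\begin{equation}
 K_\tau(u)=\frac{e^{\tau/r}u}{\{1+(e^\tau-1)u^r\}^{1/r}},
 \qquad \partial_\tau K_\tau=\frac1rV_r\circ K_\tau.
\label{eq:K}
\end{equation}
These maps form a group, which multiplies the odds of $u^r$ by $e^\tau$. Call the family \emph{locally closed under $K$} if through each $\gamma$ there is a continuous curve $\gamma(\tau)$ with $F_{\gamma(\tau)}=K_\tau\circ F_\gamma$ for small $|\tau|$.

\begin{corollary}[Which exponent occurs]
\label{cor:which}
Assume (S1)--(S3), with $\Theta$ connected and $\gamma\mapsto f_\gamma$ real-analytic. If the family is locally closed under $K$, then $q=s$ throughout $\Theta\setminus E$. Otherwise $q=r$ throughout $\Theta\setminus E$.
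\end{corollary}

\begin{proof}
Suppose the family is locally closed. Then $|\gamma(\tau)-\gamma|=O(|\tau|)$ by \eqref{eq:bilip} below. A convergent sequence of difference quotients shows that $V_r$ is absorbed at $\gamma$, so $\J_r\equiv0$. Conversely, if $\J_r\equiv0$, the curve in \eqref{eq:flow} shows that the family is locally closed.

If the family is not locally closed, the analytic map $\gamma\mapsto R_{r,\gamma}$ is therefore not identically zero. It has a nonzero derivative at each of its zeros, so all its zeros lie in $E$.
\end{proof}

\begin{corollary}[Linear trends leave the generic exponent unchanged]
\label{cor:linear}
Assume (S3), and let $f_\gamma\propto\exp(\gamma\tr z)$ for $\gamma\in\R^d$, where $1,z_1,\ldots,z_d\in\B$ are linearly independent. Then $q=r$ throughout $\R^d\setminus E$.
\end{corollary}

\begin{proof}
Here $\mathcal T_\gamma=\spn\{1,z_1,\ldots,z_d\}$ does not depend on $\gamma$. If the family were locally closed, this space would contain $(K_\tau\circ F_\gamma)^r$ for all small $\tau$. These functions are nonzero multiples of $y/\{1+(e^\tau-1)y\}$ with $y=F_\gamma^r$. They are linearly independent, because as functions of $y$ they have distinct poles.
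\end{proof}

\begin{remark}
For JM, the log-density of a failure time is exactly $\log f_\gamma-pF_\gamma$ plus a constant. When $q=2$, this whole departure lies in $\mathcal T_\gamma$, and there is no further Taylor term to project. All of the information in \eqref{eq:h} then comes from the curvature of the nuisance family.
\end{remark}

\subsection{Populations that can be concealed}

Assumption (S3) excludes the case $H(x)=x+cx^{1+r}$. The next theorem shows that this case really is different, and that no other population can be hidden generically. It assumes no expansion of $G$. Say that the family \emph{conceals the population at $\gamma$} if there are $\gamma_p\to\gamma$ with $G_p\circ F_\gamma=F_{\gamma_p}$ for all small $p$. By \eqref{eq:merge}, detection is then impossible for every $m=o(N)$.

\begin{theorem}[Concealable populations]
\label{thm:conceal}
For each $0<r\le1$ there is a positive variable $W$ of mean one with
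\begin{equation}
 \Ee e^{-xW}=1-\frac{x}{(1+x^r)^{1/r}},
\label{eq:special}
\end{equation}
and a one-parameter family satisfying (S1)--(S2) conceals it at every $\gamma$.

For any other distribution of $W$, and any family satisfying (S1)--(S2), the following hold at all $\gamma$ outside a thin set.
\begin{enumerate}
\item The family does not conceal the population at $\gamma$.
\item The Fisher information for $(p,\gamma)$ in one observation from $G_p\circ F_\gamma$ is nonsingular for all $p$ outside a discrete subset of $(0,\infty)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:conceal}. The case $r=1$ of \eqref{eq:special} is the exponential distribution. For $r<1$ the variance is infinite, since $x-G(x)\sim x^{1+r}/r$. The second conclusion applies at fixed $p$, so it also covers experiments in which a positive fraction of the population is observed.

\section{Contact relative to an arbitrary drift class}
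\label{sec:arbitrary}

We return to JM, with $K_\tau$ as in \eqref{eq:odds}, and drop all smoothness assumptions on the effort model. In infinite dimensions the bracket argument gives no contradiction, and the class of all drifts does conceal depletion. One might expect classes of intermediate size to restore the missing exponents at all of their members. Under proportional-odds invariance they do not.

\begin{theorem}[A gap above four fifths]
\label{thm:gap}
Let $\M$ be a nonempty class of drifts that is closed in the supremum norm.
\begin{enumerate}
\item If $K_\tau\circ\M\not\subset\M$ for some $\tau>0$, the boundary is $N^{2/3}$ at some $F\in\M$.
\item If $K_\tau\circ\M\subset\M$ for all real $\tau$, then merging holds at every $F\in\M$ when $m=o(N^{4/5})$. Moreover, exactly one of the following is true:
\begin{enumerate}
\item the boundary is $N^{4/5}$ at some $F\in\M$;
\item $G_p\circ\M\subset\M$ for every $p>0$.
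\end{enumerate}
\end{enumerate}
\end{theorem}

In case (b), given their number, the failure times of any finite population have exactly the law of those of an inexhaustible source in the model. Thus a class as in part 2 that absorbs two terms of the signal at each of its members absorbs the entire signal, at every depletion fraction. The proof, in Appendix~\ref{app:gap}, writes the velocity of $G_p$ as a positive mixture of $V_1$ and conjugates of $V_2-V_1$. This decomposition is modelled on Loewner's evolution of conformal maps \cite{loewner}.

\begin{remark}
Invariance for $\tau>0$ alone is not enough for the dichotomy. Put $y_i=\logit F(i/3)-\logit(i/3)$ for $i=1,2$. By \eqref{eq:second}, applying $G_p$ adds $p/2+O(p^2)$ to each $y_i$. Starting from $y_1=y_2=0$, it traces an analytic curve $y_2-y_1=\omega(y_1)$ with $\omega(y)\sim y^2/9$.

Given $k>2$, choose a bounded function $b$ with $b'>0$ on $(0,\infty)$ and $b(y)=\omega(y)-y^k$ near zero. Let $\M$ be the closure of $\{F:y_1\ge0,\ y_2-y_1\le b(y_1)\}$. This class is invariant for $\tau>0$. Its members with $y_1=y_2=0$ have $\dist(G_p\circ F,\M)\asymp p^k$, and this order is attained by rescaling the masses of $(1/3,2/3]$ and $(2/3,1]$. Their boundary is $N^{2k/(2k+1)}$. Every other member has $G_p\circ F\in\M$ for small $p$.
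\end{remark}

\section{Sharp consequences for standard models}
\label{sec:examples}

In this section boundaries are taken relative to any compact parameter set that has the true value in its interior.

\begin{corollary}[Three effort models for JM]
\label{cor:examples}
\leavevmode
\begin{enumerate}
\item Let $f_\gamma(t)\propto\exp(\gamma_1t+\cdots+\gamma_dt^d)$ with $d\ge1$. The boundary is $N^{2/3}$ at every $\gamma\ne0$, and the population is concealed at $\gamma=0$.
\item Let $f_\gamma\propto S(1-S)$, where $S(t)=1/(1+e^{-\gamma_1-\gamma_2t})$ and $\gamma_2>0$. This is the logistic effort model of \cite{huang}. The boundary is $N^{4/5}$ at every $\gamma$.
\item Let $f_\gamma(t)\propto(1+\gamma t)^{-2}$ with $\gamma>-1$. The boundary is $N^{4/5}$ at every $\gamma$, with
\[
 h_m=\frac{m^{5/2}}{\sqrt{2880}\,N^2}.
\]
No family has a larger constant at a point $\gamma\notin E$ with $q=2$.
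\end{enumerate}
\end{corollary}

\begin{proof}
In the first model, $\J_1(\gamma)=0$ forces $F_\gamma$, and hence $f_\gamma$, to be a polynomial. This happens only at $\gamma=0$. There $G_p\circ F_0$ has density proportional to $e^{-pt}$, which belongs to the family; this is the familiar match with the model of Goel and Okumoto \cite{goel}.

In the second model, $\mathcal T_\gamma=\spn\{1,S,t(1-2S)\}$ and $F_\gamma$ is affine in $S$, so $\J_1\equiv0$. In the complex plane $S^2$ has double poles, while the members of $\mathcal T_\gamma$ have at most simple poles. Hence $\J_2>0$ and $E$ is empty.

In the third model, $\mathcal T_\gamma=\spn\{1,F_\gamma\}$. Thus $R_{2,\gamma}=F_\gamma^2-F_\gamma+1/6$ and $\J_2=1/180$. In any family, $q=2$ implies that $\mathcal T_\gamma$ contains $1$ and $F_\gamma$, so $\J_2\le1/180$.
\end{proof}

The last constant is half of the constant $1/\sqrt{720}$ obtained in \cite{berchenko} for a linear trend in the failure number. The higher exponents of that paper do reappear in calendar time, but only at exceptional points.

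\begin{proposition}[The exceptional set is necessary]
\label{prop:exception}
For JM and an integer $k\ge2$, the family $f_\gamma(t)\propto\exp(-\gamma t+\gamma^kt^2)$, $\gamma\in\R$, satisfies (S1)--(S2) and has boundary $N^{2k/(2k+1)}$ at $\gamma=0$.
\end{proposition}

\begin{proof}
The coefficient of $t$ gives (S2). At $\gamma=0$ a failure time has density $g_p\propto e^{-pt}$. With $\gamma_p=p+p^k$,
\[
 g_p/f_{\gamma_p}=1-p^k(t^2-t+1/6)+o(p^k)
\]
uniformly in $t$. The polynomial is orthogonal to $\mathcal T_0=\spn\{1,t\}$. Merging follows from \eqref{eq:merge}, and separation from Lemma~\ref{lem:distance}.
\end{proof}

\begin{remark}[Heterogeneous rates]
Write $\mu_j=\Ee W^j$. If $\mu_3<\infty$, then
\[
 H(x)/x=1+\tfrac12\mu_2x+\bigl(\tfrac12\mu_2^2-\tfrac13\mu_3\bigr)x^2+o(x^2).
\]
The generic exponents are therefore again $2/3$ and $4/5$ whenever $3\mu_2^2\ne2\mu_3$.

For Pareto rates, let $\Pp(W>w)=(w_0/w)^{1+r}$ for $w\ge w_0=r/(1+r)$, with $0<r<1$. The series for the incomplete gamma function gives $G(x)=x-Ax^{1+r}+Bx^2+O(x^3)$ with an analytic remainder, where
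\[
 A=\frac{\Gamma(1-r)\,w_0^{1+r}}r,\qquad B=\frac{(1+r)\,w_0^2}{2(1-r)}.
\]
Hence, with $s=\min(2r,1)$,
\[
 H(x)/x=1+rAx^r+r(1+r)A^2x^{2r}-Bx+o(x^s).
\]
At $r=1/2$ the coefficient of $x$ is $\pi/9-1/6\ne0$, so (S3) holds for every $r\in(0,1)$. With constant effort, Theorem~\ref{thm:main} gives the boundary $N^{2r/(2r+1)}$. This confirms, for Pareto rates and a fixed observation window, the fractional boundary conjectured in a footnote of \cite{berchenko}.
\end{remark}

\section{Discussion}

It matters whether a nuisance trend is attached to the failure number or to the clock. In the first case, richer linear models produce an unending sequence of exponents. In the second, linear models never change the generic exponent, and curved models can change it once. The population determines the two available values. An analytic effort model selects between them through a single invariance property.

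This bears on the choice of an effort curve. Gaussian and logistic bells have the same number of parameters and similar shapes, yet they give information of different orders about $N$. A precise estimate under the Gaussian model rests on the assumption that a proportional-odds change in effort cannot occur. Adding that one direction to the model is therefore a natural sensitivity check.

Theorem~\ref{thm:main} is pointwise in the true effort curve. Its constants may be small when $d$ is large or $\gamma$ is near $E$, and Proposition~\ref{prop:exception} rules out a uniform version. The exceptional set can also contain curves of practical interest, such as constant effort in a polynomial model. We have not studied the finite-sample accuracy of the approximations.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The first set in the definition of $E$ is thin by Proposition~\ref{prop:bracket}. The second is thin by Lemma~\ref{lem:flat}, applied to $\gamma\mapsto R_{r,\gamma}(t)$ for each rational $t$.

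For every compact $C\subset\Theta$ there is $c>0$ such that
\begin{equation}
 \|F_\gamma-F_{\gamma'}\|_\infty\ge c|\gamma-\gamma'|,\qquad \gamma,\gamma'\in C.
\label{eq:bilip}
\end{equation}
Otherwise a convergent sequence of violating pairs would contradict injectivity, if its two limits differ, or independence of the $\partial_iF_\gamma$, if they agree.

Write $g_p=G_p'(F_\gamma)f_\gamma$ for the density of a failure time.

\begin{lemma}[Matching]
\label{lem:match}
For $\gamma\notin E$ there are $\gamma_p=\gamma+O(p^r)$ such that, uniformly on $[0,1]$,
\begin{equation}
 g_p/f_{\gamma_p}=1-\kappa_qp^qR_{q,\gamma}+o(p^q).
\label{eq:match}
\end{equation}
\end{lemma}

\begin{proof}
By (S3), $G'/G=\{x(1+c_rx^r)\}^{-1}-c_sx^{s-1}+o(x^{s-1})$. Integrate, using $G(x)\sim x$, and then use $G'=G/H$:
\begin{align*}
 G(x)&=x(1+c_rx^r)^{-1/r}\{1-c_sx^s/s+o(x^s)\},\\
 G'(x)&=(1+c_rx^r)^{-1-1/r}\{1-\kappa_sx^s+o(x^s)\}.
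\end{align*}
Put $e^{\tau_p}=1+c_rp^r$. Uniformly in $u\in[0,1]$, it follows that
\begin{align}
 G_p'(u)&=1-\kappa_rp^r\Bigl(u^r-\frac1{1+r}\Bigr)+o(p^r),
 \label{eq:Gr}\\
 \frac{G_p'(u)}{K_{\tau_p}'(u)}&=1-\kappa_sp^s\Bigl(u^s-\frac1{1+s}\Bigr)+o(p^s).
 \label{eq:Gs}
\end{align}
We claim that some $\bar\gamma_p=\gamma+O(p^r)$ satisfies
\begin{equation}
 g_p/f_{\bar\gamma_p}=1-\kappa_qp^q\Bigl(F_\gamma^q-\frac1{1+q}\Bigr)+o(p^q).
\label{eq:prematch}
\end{equation}
If $q=r$, take $\bar\gamma_p=\gamma$ and use \eqref{eq:Gr}.

If $q=s$, let $\gamma(\tau)$ solve $d\gamma(\tau)/d\tau=-(1+1/r)\xi_r\{\gamma(\tau)\}$ with $\gamma(0)=\gamma$. By \eqref{eq:residual},
\begin{equation}
\begin{split}
 \partial_\tau\log f_{\gamma(\tau)}
 &=\tfrac1rV_r'\circ F_{\gamma(\tau)}+\bigl(1+\tfrac1r\bigr)R_{r,\gamma(\tau)},\\
 \partial_\tau F_{\gamma(\tau)}(t)
 &=\tfrac1rV_r\{F_{\gamma(\tau)}(t)\}
  +\bigl(1+\tfrac1r\bigr)\int_0^tR_{r,\gamma(\tau)}\,dF_{\gamma(\tau)}.
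\end{split}
\label{eq:flow}
\end{equation}
By \eqref{eq:K}, the drift $K_\tau\circ F_\gamma$ and its log-density satisfy the same equations without the terms in $R$.

Since $\J_r(\gamma)=0$ and $\gamma\notin E$, all derivatives of $R_{r,\cdot}$ vanish at $\gamma$. Hence $\|R_{r,\gamma(\tau)}\|_\infty=O(|\tau|^k)$ for every $k$. As $V_r$ is Lipschitz, Gronwall's inequality gives
\[
 \|F_{\gamma(\tau)}-K_\tau\circ F_\gamma\|_\infty=O(|\tau|^k)\qquad\text{for every }k.
\]
The difference is exactly zero if $\J_r\equiv0$. As $V_r'$ is H\"older continuous, the first equation in \eqref{eq:flow} shows that the two log-densities also differ by $O(|\tau|^k)$ for every $k$. Take $\bar\gamma_p=\gamma(\tau_p)$ and $k>s/r$. Then \eqref{eq:Gs} gives \eqref{eq:prematch}.

Finally, put $\gamma_p=\bar\gamma_p-\kappa_qp^q\xi_q(\gamma)$. Then
\[
 f_{\gamma_p}/f_{\bar\gamma_p}=1-\kappa_qp^q\xi_q(\gamma)\tr\dot\ell_\gamma+o(p^q).
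\]
Divide \eqref{eq:prematch} by this expression and apply \eqref{eq:residual}.
\end{proof}

\begin{lemma}[Distance from the family]
\label{lem:distance}
Let $\gamma$ be interior to $C$. Suppose that $\gamma_p\to\gamma$ and $g_p/f_{\gamma_p}=1+p^qR+o(p^q)$ uniformly, where $0\ne R\in\B$ and $R\perp\mathcal T_\gamma$. Then \eqref{eq:separate} holds for $F=F_\gamma$ and $\M=\{F_{\gamma'}:\gamma'\in C\}$.
\end{lemma}

\begin{proof}
Integration gives $G_p\circ F_\gamma-F_{\gamma_p}=p^q\int_0^{\cdot}R\,dF_\gamma+o(p^q)$. Suppose that, along a sequence, some $\gamma_p'\in C$ satisfy $\|G_p\circ F_\gamma-F_{\gamma_p'}\|_\infty=o(p^q)$. By \eqref{eq:bilip}, the vectors $(\gamma_p'-\gamma_p)/p^q$ have a limit point $b$, and then $\int_0^{\cdot}R\,dF_\gamma=b\tr\nabla F_\gamma$. Thus $R=b\tr\dot\ell_\gamma\in\mathcal T_\gamma$, a contradiction.
\end{proof}

\paragraph{Merging and the power envelope.}
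Put $w_p=g_p/f_{\gamma_p}-1$. By Lemma~\ref{lem:match},
\[
 \int w_p\,dF_{\gamma_p}=0,\qquad \|w_p\|_\infty=O(p^q),\qquad
 m\int w_p^2\,dF_{\gamma_p}=h_m^2\{1+o(1)\}.
\]
Part 1 follows from \eqref{eq:merge}. Together with Lemma~\ref{lem:distance}, it identifies the boundary.

Now let $h_m\to h\in(0,\infty)$ and work under $Q_{m,F_{\gamma_p}}$. The likelihood ratio of the binomial count to the Poisson count tends to one in probability, since the two count laws merge. The rest of the log-likelihood ratio is
\[
 \sum_{i\le n}\log\{1+w_p(T_i)\}
 =\sum_{i\le n}w_p(T_i)-\frac12\sum_{i\le n}w_p(T_i)^2+O_{\Pp}(m^{-1/2}).
\]
Since $n/m\to1$ in probability, the Lindeberg theorem and the law of large numbers give the limit $\mathcal N(-h^2/2,h^2)$. The two laws are therefore mutually contiguous, and the Neyman--Pearson lemma gives the bound in part 2.

\paragraph{The effect of estimating $\gamma$.}
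We condition on $n$. It suffices to treat deterministic sequences $n\sim m$. On $C$, the map $\gamma\mapsto\psi_\gamma\in\B$ has bound and Lipschitz constant $O(\lambda)$. The same is true of the norm $\|\psi_\gamma f_\gamma^{1/2}\|_{L^2(dt)}$ that appears in $\phi_\gamma$. Consequently
\begin{equation}
 \|\phi_\gamma\|_{\B}=O(\lambda^2),\qquad
 \|\phi_\gamma-\phi_{\gamma'}\|_{\B}=O(\lambda^4|\gamma-\gamma'|),
 \qquad \gamma,\gamma'\in C.
\label{eq:phibounds}
\end{equation}
Let $\gamma_*\in C$, possibly depending on $n$. Suppose that the times are iid from a distribution function within $O(n^{-1/3})$ of $F_{\gamma_*}$. Then $\|\widehat F-F_{\gamma_*}\|_\infty=O_{\Pp}(n^{-1/3})$, and \eqref{eq:bilip} gives $|\widehat\gamma-\gamma_*|=O_{\Pp}(n^{-1/3})$. Since $\int\phi_{\gamma_*}dF_{\gamma_*}=0$,
\[
 \int(\phi_{\widehat\gamma}-\phi_{\gamma_*})\,d\widehat F
 =\int(\phi_{\widehat\gamma}-\phi_{\gamma_*})\,d(\widehat F-F_{\gamma_*})
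 +\int\phi_{\widehat\gamma}\,dF_{\gamma_*}.
\]
The first term is $O_{\Pp}(\lambda^4n^{-2/3})$, by integration by parts and \eqref{eq:phibounds}. In the second, expand $f_{\gamma_*}$ about $\widehat\gamma$. The constant and linear terms vanish because $\phi_{\widehat\gamma}\perp\mathcal T_{\widehat\gamma}$, which leaves $O_{\Pp}(\lambda^2n^{-2/3})$. Hence
\begin{equation}
 \widehat\Delta=\frac1{\sqrt n}\sum_{i\le n}\phi_{\gamma_*}(T_i)+o_{\Pp}(1).
\label{eq:plugin}
\end{equation}

\paragraph{Level.}
Take any sequence of null parameters $\gamma_*\in C$. The summands in \eqref{eq:plugin} are centered, have variance at most one, and are $O(\lambda^2)$. Every subsequence therefore has a further subsequence along which $\widehat\Delta\Rightarrow\mathcal N(0,\sigma^2)$ with $0\le\sigma\le1$. The second event in \eqref{eq:test} has probability tending to zero. Since $z_{1-\alpha}>0$, the asymptotic level is at most $\alpha$.

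\paragraph{Power.}
By passing to subsequences, it suffices to consider two cases. If $p^q>n^{-1/3}$, then $h_m\to\infty$. Lemma~\ref{lem:distance} gives $\sqrt n\|\widehat F-F_{\widehat\gamma}\|_\infty\ge cn^{1/6}-O_{\Pp}(1)$ for some $c>0$, so the power tends to one.

If $p^q\le n^{-1/3}$, then \eqref{eq:plugin} holds with $\gamma_*=\gamma_p$, and $\lambda|\gamma_p-\gamma|\to0$. When $q=r$, we have $\psi_{\gamma_p}/\lambda\to-\kappa_rR_{r,\gamma}$. When $q=s$, we have $R_{r,\gamma}=0$ and so $\psi_{\gamma_p}\to-\kappa_sR_{s,\gamma}$. In both cases
\[
 \phi_{\gamma_p}\longrightarrow-\operatorname{sgn}(\kappa_q)\,R_{q,\gamma}/\J_q(\gamma)^{1/2}
 \qquad\text{uniformly on }[0,1].
\]
Under $g_p$, each summand in \eqref{eq:plugin} thus has variance $1+o(1)$ and mean
\[
 \int\phi_{\gamma_p}w_p\,dF_{\gamma_p}=|\kappa_q|\,\J_q(\gamma)^{1/2}p^q\{1+o(1)\}.
\]
It follows that $\widehat\Delta=h_m\{1+o(1)\}+Z_n$ with $Z_n\Rightarrow\mathcal N(0,1)$. The power is therefore at least $\Phi(h_m-z_{1-\alpha})-o(1)$. Parts 1 and 2 give the reverse inequality.
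\qed

\section{Proof of Theorem~\ref{thm:conceal}}
\label{app:conceal}

\paragraph{Existence.}
Let $G(x)=x(1+x^r)^{-1/r}$ with $0<r\le1$. Its derivative $(1+x^r)^{-1-1/r}$ is completely monotone, being a completely monotone function of the Bernstein function $x^r$. By Bernstein's theorem it is the Laplace transform of a probability measure $\nu$ on $(0,\infty)$. Since $\int w^{-1}\nu(dw)=G(\infty)=1$, the measure $w^{-1}\nu(dw)$ is the required law of $W$.

For this law $G_p=K_\tau$ with $e^\tau=1+p^r$. The family $F_\gamma=K_\gamma$, $\gamma\in\R$, satisfies (S1)--(S2), and $G_p\circ F_\gamma=F_{\gamma+\tau}$.

\paragraph{Reduction to an absorption problem.}
Now consider any $W$ and any family satisfying (S1)--(S2). Direct differentiation gives
\[
 Z_p(u):=\frac{p\,\partial_pG_p(u)}{G_p'(u)}=u-\frac{H(pu)}{H(p)}.
\]
Let $A_0$ be the set of $\gamma$ at which $Z_p$ is absorbed for every $p>0$. Membership in a finite-dimensional function space is determined by linear relations among finitely many point values, and $Z_p(u)$ is analytic in $p$. Hence, for $\gamma\notin A_0$, the values of $p$ at which $Z_p$ is absorbed form a discrete subset of $(0,\infty)$.

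The scores of $G_p\circ F_\gamma$ are bounded, because $x|G''(x)|\le1$ and $\nabla F_\gamma/F_\gamma$ is bounded. The information matrix is singular exactly when the functions
\[
 (\partial_pG_p)\circ F_\gamma,\qquad G_p'(F_\gamma)\,\partial_iF_\gamma\quad(1\le i\le d)
\]
are linearly dependent. By (S2), this happens exactly when $Z_p$ is absorbed. So conclusion 2 holds outside $A_0$.

We next show that the concealment set $A$ is contained in $A_0$ up to a thin set. If $d=0$ then $A$ is empty, since $G_p$ is strictly concave. Otherwise cover $\Theta$ by countably many open sets $U'$, each relatively compact in an open set $U$ on which some map $\gamma\mapsto\{F_\gamma(t_j)\}_{j\le d}$ is a diffeomorphism. For $\gamma\in U'$ and small $p>0$, the equations $F_\beta(t_j)=G_p\{F_\gamma(t_j)\}$ define a smooth function $\beta=\beta(p,\gamma)\in U$. Put
\[
 e(p,\gamma,t)=G_p\{F_\gamma(t)\}-F_{\beta(p,\gamma)}(t),\qquad 0<t\le1.
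\]
If $\gamma\in A\cap U'$, then $\beta(p,\gamma)=\gamma_p$ and $e(p,\gamma,\cdot)\equiv0$ for all $p$ in some interval $(0,p_1(\gamma))$. Apply Lemma~\ref{lem:flat} for all rational $p$ and $t$. Outside a thin set, and by continuity, $\nabla_\gamma e$ vanishes for the same $p$ and all $t$.

The $d$ independent functions $G_p'(F_\gamma)\partial_iF_\gamma$ then lie in $\spn\{\partial_jF_\beta\}$, and so they span it. The equation $\partial_pe=0$ puts $(\partial_pG_p)\circ F_\gamma$ in the same space. Thus $Z_p$ is absorbed for an interval of $p$, and $\gamma\in A_0$.

\paragraph{Classification.}
It remains to derive \eqref{eq:special} when $A_0$ is not thin. Let $\mathcal V$ be the complex span of the functions $u$ and $H(pu)$, $p>0$, on $(0,1]$. Its members that vanish at $u=1$ are the linear combinations of the $Z_p$. They are absorbed throughout $A_0$, so $\dim\mathcal V\le d+1$.

Since $u\,\partial_uH(pu)=p\,\partial_pH(pu)$, the finite-dimensional space $\mathcal V$ is invariant under $u\,d/du$. It is therefore a direct sum of generalized eigenspaces. These consist of functions $u^{1+a}P(\log u)$ with $P$ a polynomial. Each contains $u^{1+a}$, and contains $u^{1+a}\log u$ if its dimension exceeds one. For every $v\in\mathcal V$ the ratio $v(u)/u$ has a finite limit at zero. Hence every such space other than $\mathbb Cu$ has $\operatorname{Re}a>0$.

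Two distinct nonzero exponents $a,b$ would make $V_a$ and $V_b$ absorbed throughout $A_0$, contrary to Proposition~\ref{prop:bracket}. Suppose next that $w=u^{1+a}\log u$ belongs to $\mathcal V$. We have
\[
 [V_a,w]=aw-V_a+V_{2a}.
\]
By the first part of the proposition, $V_a$ and $V_{2a}$ are both absorbed on a set that is not thin. This contradicts the second part.

Thus $H(x)=x+cx^{1+r}$, first on $(0,1]$ and then, by analyticity, on $(0,\infty)$. Since $H(x)>x$, both $c$ and $r$ are real and positive. Integrating $G'/G=1/H$ gives $G(x)=x(1+cx^r)^{-1/r}$, and $G(\infty)=1$ gives $c=1$. Finally, Jensen's inequality gives $x-G(x)\ge x-1+e^{-x}\sim x^2/2$, which forces $r\le1$.
\qed

\section{Proof of Theorem~\ref{thm:gap}}
\label{app:gap}

We need a version of the classical criterion for flow invariance \cite{brezis,martin}, and include a proof for completeness.

\begin{lemma}
\label{lem:invariance}
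Let $X$ be a polynomial vanishing at $0$ and $1$, with flow $\Psi_t$ on $[0,1]$. Let $\M$ be a closed class of drifts. If
\[
 \liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\dist(F+\varepsilon X\circ F,\M)=0
 \qquad\text{for every }F\in\M,
\]
then $\Psi_t\circ\M\subset\M$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $L$ be a Lipschitz constant of $X$ on $[0,1]$, so that $\Psi_t$ is $e^{L|t|}$-Lipschitz. Fix $T,\eta>0$ and $F_0\in\M$. Order $[0,T]\times\M$ by declaring $(t,F)\preceq(t',\widetilde F)$ when
\[
 \|\Psi_{-t'}\circ\widetilde F-\Psi_{-t}\circ F\|_\infty\le\eta(t'-t).
\]
Along a chain, $\Psi_{-t}\circ F$ is a Lipschitz function of $t$. Since $\M$ is closed, the limit at the supremum of $t$ supplies an upper bound for the chain. By Zorn's lemma there is a maximal element $(t,F)\succeq(0,F_0)$.

Suppose $t<T$. The hypothesis provides $\varepsilon\in(0,T-t)$ and $\widetilde F\in\M$ with $\|\widetilde F-\Psi_\varepsilon\circ F\|_\infty\le\eta e^{-LT}\varepsilon$. Then $(t+\varepsilon,\widetilde F)$ is a strictly larger element, which is impossible. Hence $t=T$, and $\dist(\Psi_T\circ F_0,\M)\le\eta Te^{LT}$. Let $\eta\downarrow0$.
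\end{proof}

\paragraph{Part 1.}
The flow of $V_1$ is $K_\tau$, and it does not preserve $\M$. By \eqref{eq:first} and Lemma~\ref{lem:invariance}, some $F\in\M$ satisfies \eqref{eq:separate} with $q=1$. Merging for $m=o(N^{2/3})$ follows from \eqref{eq:merge} with $\widetilde F=F$, since $G_p'=1+O(p)$.

\paragraph{Part 2.}
By \eqref{eq:Gs}, $G_p'/K_{\tau_p}'=1+O(p^2)$. So \eqref{eq:merge} with $\widetilde F=K_{\tau_p}\circ F$ gives merging for $m=o(N^{4/5})$. If (b) holds, \eqref{eq:merge} gives merging for every $m=o(N)$, which excludes (a).

Suppose that (a) fails. Then \eqref{eq:separate} with $q=2$ fails at every $F\in\M$. The map $K_{-\tau_p}$ preserves $\M$ and has derivative $1+O(p)$. Applying it to \eqref{eq:second} gives
\[
 \liminf_{p\downarrow0}p^{-2}\dist\Bigl(F+\frac{p^2}{12}V_2\circ F,\ \M\Bigr)=0,
 \qquad F\in\M.
\]
By Lemma~\ref{lem:invariance}, the forward flow of $V_2$ preserves $\M$.

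Let $\mathcal C$ be the set of continuous functions $X$ on $[0,1]$ for which
\[
 \sup_{F\in\M}\dist(F+\varepsilon X\circ F,\M)=o(\varepsilon),\qquad\varepsilon\downarrow0.
\]
It contains $V_1$, $-V_1$ and $V_2$, because their forward flows preserve $\M$. It is closed under positive multiples and uniform limits. It is closed under sums: take the two steps in succession and use uniform continuity.

If $X\in\mathcal C$, then also $(X\circ K_\tau)/K_\tau'\in\mathcal C$. To see this, take the step from $K_\tau\circ F\in\M$ and map the resulting member of $\M$ back by the smooth map $K_{-\tau}$.

Now $uV_1(u)=V_2(u)-V_1(u)$ belongs to $\mathcal C$, and $V_1\circ K_\tau=K_\tau'V_1$. The product $K_\tau V_1$ therefore belongs to $\mathcal C$ for every $\tau$. Taking $e^\tau=1-c$, we obtain
\begin{equation}
 \frac{V_1(v)}{1-cv}=V_1(v)+\frac c{1-c}K_\tau(v)V_1(v)\ \in\ \mathcal C,
 \qquad 0\le c<1.
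\label{eq:kernel}
\end{equation}

We can now decompose the velocity of $G_p$. Put $z=1-e^{-p}$ and
\[
 \chi(y)=-(1-y)\log(1-y)=y-y^2\int_0^1\frac{1-x}{1-yx}\,dx,\qquad 0\le y<1.
\]
The second equality follows by comparing power series. Differentiating $G_p(u)=(1-e^{-pu})/z$ gives $\partial_pG_p=Y_p\circ G_p$, where
\[
 Y_p(v)=\frac{\chi(zv)-v\chi(z)}{pz}
 =\frac zp\int_0^1\frac{1-x}{1-zx}\cdot\frac{V_1(v)}{1-zxv}\,dx.
\]
This is a positive mixture of the functions \eqref{eq:kernel}, so $Y_p\in\mathcal C$. On any bounded range of $p>0$, the $Y_p$ have a common Lipschitz constant $L$.

Fix $F\in\M$ and put $D(p)=\dist(G_p\circ F,\M)$. Uniformly in $\widetilde F\in\M$,
\[
 \|G_{p+\varepsilon}\circ F-\widetilde F-\varepsilon Y_p\circ\widetilde F\|_\infty
 \le(1+L\varepsilon)\|G_p\circ F-\widetilde F\|_\infty+o(\varepsilon).
\]
Since $Y_p\in\mathcal C$, it follows that $D(p+\varepsilon)\le(1+L\varepsilon)D(p)+o(\varepsilon)$. The continuous function $e^{-Lp}D(p)$ thus has nonpositive upper right derivative, and it tends to zero as $p\downarrow0$. Hence $D\equiv0$. As $\M$ is closed, (b) holds.
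\qed

\small
\begin{thebibliography}{99}

\bibitem{balogh}
Z.~M. Balogh, C.~Pintea and H.~Rohner.
Size of tangencies to non-involutive distributions.
\emph{Indiana Univ. Math. J.} 60 (2011), 2061--2092.

\bibitem{barbour}
A.~D. Barbour and P.~Hall.
On the rate of Poisson convergence.
\emph{Math. Proc. Cambridge Philos. Soc.} 95 (1984), 473--480.

\bibitem{berchenko}
Y.~Berchenko.
Nuisance structure and the detection boundary for population size: how profiling can change a rate, not only a constant.
arXiv:2611.04453, 2026.

\bibitem{bjork}
T.~Bj\"ork and L.~Svensson.
On the existence of finite-dimensional realizations for nonlinear forward rate models.
\emph{Math. Finance} 11 (2001), 205--243.

\bibitem{brezis}
H.~Brezis.
On a characterization of flow-invariant sets.
\emph{Comm. Pure Appl. Math.} 23 (1970), 261--263.

\bibitem{goel}
A.~L. Goel and K.~Okumoto.
Time-dependent error-detection rate model for software reliability and other performance measures.
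\emph{IEEE Trans. Reliab.} 28 (1979), 206--211.

\bibitem{hallinley}
M.~Hallin and C.~Ley.
Skew-symmetric distributions and Fisher information: the double sin of the skew-normal.
\emph{Bernoulli} 20 (2014), 1432--1453.

\bibitem{hms}
M.~Hazewinkel, S.~I. Marcus and H.~J. Sussmann.
Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem.
\emph{Systems Control Lett.} 3 (1983), 331--340.

\bibitem{huang}
C.-Y. Huang, S.-Y. Kuo and M.~R. Lyu.
An assessment of testing-effort dependent software reliability growth models.
\emph{IEEE Trans. Reliab.} 56 (2007), 198--211.

\bibitem{jm}
Z.~Jelinski and P.~B. Moranda.
Software reliability research.
In \emph{Statistical Computer Performance Evaluation}, 465--484. Academic Press, 1972.

\bibitem{loewner}
K.~L\"owner.
Untersuchungen \"uber schlichte konforme Abbildungen des Einheitskreises.~I.
\emph{Math. Ann.} 89 (1923), 103--121.

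\bibitem{mo}
A.~W. Marshall and I.~Olkin.
A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families.
\emph{Biometrika} 84 (1997), 641--652.

\bibitem{martin}
R.~H. Martin.
Differential equations on closed subsets of a Banach space.
\emph{Trans. Amer. Math. Soc.} 179 (1973), 399--414.

\bibitem{massart}
P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Ann. Probab.} 18 (1990), 1269--1283.

\bibitem{miller}
D.~R. Miller.
\emph{Exponential Order Statistic Models of Software Reliability Growth}.
NASA Contractor Report 3909, 1985.

\bibitem{olver}
P.~J. Olver.
\emph{Equivalence, Invariants, and Symmetry}.
Cambridge University Press, 1995.

\bibitem{rotnitzky}
A.~Rotnitzky, D.~R. Cox, M.~Bottai and J.~Robins.
Likelihood-based inference with singular information matrix.
\emph{Bernoulli} 6 (2000), 243--284.

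\bibitem{satheesh}
S.~Satheesh and N.~U. Nair.
On the stability of geometric extremes.
arXiv:math/0305060, 2003.

\bibitem{vg1}
J.~Valero and J.~Ginebra.
On statistical model extensions based on randomly stopped extremes.
arXiv:2412.15997, 2024.

\bibitem{vg2}
J.~Valero and J.~Ginebra.
Stopping models closed under pgf composition, and the stability of randomly stopped model extensions.
arXiv:2609.30106, 2026.

\bibitem{yamada}
S.~Yamada, H.~Ohtera and H.~Narihisa.
Software reliability growth models with testing-effort.
\emph{IEEE Trans. Reliab.} 35 (1986), 19--23.

\end{thebibliography}

\end{document}
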